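\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newtheorem{thmm}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{deff}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{remm}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\Res}{Res}

\title{Impact of Stealthy Cyber-Attacks on Linear Parabolic PDEs:\\ The Critical Actuator Contrast of an Insulated Rod Is $e^{\pi}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion process monitored by one point sensor can admit actuator attacks that no detector sees. In this work, we ask when such stealthy attacks can do damage. We consider a linear reaction-diffusion Partial Differential Equation (PDE) with constant coefficients on an insulated rod, attacked through a fixed positive actuator profile. The worst case is decided by the contrast of the profile, that is, the ratio of its largest value to its smallest. First, we prove that if the contrast is at most $e^\pi\approx 23.14$, then under every stealthy attack the state error is bounded by an absolute constant times the open-loop decay factor times a H\"older seminorm of the initial error. For every larger bound on the contrast and every finite set of point sensors, suitable smooth profiles admit stealthy attacks with arbitrarily large growth rates. The same dichotomy holds in rectangular boxes, with a threshold that depends only on the dimension. Next, for the rod with known initial state and contrast below $e^\pi$, we find the best constants in the $L^2$ bounds of the attack and of its impact by the boundary measurement. Finally, we show that the threshold of the rod drops to $1$ if the profile may vary measurably in time.
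\end{abstract}

\section{INTRODUCTION}

An attack on a Cyber-Physical System (CPS) is stealthy if the measurements it produces could also have come from an unattacked plant. For CPSs modelled by Ordinary Differential Equations, such attacks are governed by the invariant zeros \cite{PDB}, and they can grow exponentially when a zero is unstable \cite{TSSJ}. Roy and Dey \cite{RD} studied stealthiness for an insulated reaction-diffusion PDE with a distributed actuator and one boundary sensor, motivated by the overheating of batteries. For smooth actuator profiles that do not vanish at the sensor, they constructed stealthy attacks on finite horizons, and they designed a detector for the remaining attacks. Since a stealthy attack cannot be detected, safety depends on whether it can drive the hidden state far from its nominal value. This question is not considered in \cite{RD}.

Zeros of distributed parameter systems have a developed theory. Morris and Rebarber \cite{MR} identify them with the spectrum of an operator on an invariant subspace when actuation and sensing are bounded. Reis and Selig \cite{RS} prove that a heat equation with collocated boundary actuation and sensing has exponentially stable zero dynamics. However, the sensor in \cite{RD} is neither bounded nor collocated with the actuator. The zeros of that model come from the cosine transform of the profile. Hence, a theorem of P\'olya \cite{Po} excludes unstable zeros if the profile is positive and non-decreasing towards the sensor. This is the closest earlier result known to us. It needs monotonicity, and it gives no bound on the state.

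The same model appears in inverse source problems. Liu and Zhang \cite{LZ} study the stability of recovering the temporal factor of a source from one point when the initial state is known. Ashurov and Yamamoto \cite{AY} allow an unknown initial state. They prove uniqueness results for diffusion of irrational fractional order, and show that uniqueness can fail for the heat equation. To the best of our knowledge, no sharp condition is known that keeps this non-uniqueness small for all time.

The main contribution of this paper is \textit{the exact amount of actuator non-uniformity up to which all stealthy attacks are harmless}. In particular:
\begin{enumerate}[label=\roman*)]
\item For fixed positive profiles on an insulated rod, the worst-case amplification of an initial error by a stealthy attack is bounded by an absolute constant for contrasts up to and including $e^\pi$. It is infinite for any larger contrast bound, and finitely many additional point sensors do not change this. We obtain the corresponding threshold for boxes in every dimension (Theorem~\ref{main}).
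\item Below $e^\pi$, we find the optimal $L^2$ bounds on an arbitrary attack and on its impact in terms of the boundary output, when the initial state is known (Theorem~\ref{sens}).
\item If the profile on the rod may vary measurably in time, every contrast above $1$ permits a stealthy attack that starts from zero error and grows as fast as desired (Theorem~\ref{tv}).
\end{enumerate}
We locate zeros by means of a convex set of possible values. This idea is standard in robust control \cite{Ba} and for power series with restricted coefficients \cite{BBBP}. The location of the zeros does not by itself bound the state, since at the critical contrast they can approach the stability boundary at arbitrarily high frequencies. We obtain the bound by showing that the transfer function becomes positive real after multiplication by a fractional power of the frequency. For iii) we adapt a construction of Kahane \cite{Ka}.

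Section 2 sets up the problem. Section 3 establishes the threshold. Section 4 treats attacks that are not perfectly stealthy, and Section 5 treats time-varying profiles. Section 6 gives examples and Section 7 concludes.

\medskip
\noindent\textbf{Notation:} $\|\cdot\|_\infty$ and $\|\cdot\|$ are the supremum norm and the spatial $L^2$ norm, $\|\cdot\|_T$ is the norm of $L^2(0,T)$, and $[\phi]:=\sup_{x\ne x'}|\phi(x)-\phi(x')|/|x-x'|^{1/2}$. On an interval, $[\phi]\le\|\phi'\|$. A hat denotes the Laplace transform and $*$ denotes convolution in time. We write $\mathbb C_+=\{\re s>0\}$ and $\Sigma=\{s\neq0:|\arg s|\le 3\pi/4\}$. Powers of $s$ are principal values, and $z=\sqrt s$.

\section{PROBLEM SETUP}

Let $\Omega\subset\mathbb R^n$ be a closed rectangular box, scaled to have diameter $1$. Let $u$ be the difference between an attacked and an unattacked trajectory with the same nominal input. It satisfies
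\begin{align}
&u_t=\Delta u+\alpha u+D(x)\delta(t),\qquad u(x,0)=\phi(x),\label{pde}\\
&\partial u/\partial\mathbf n=0\ \text{ on }\partial\Omega,\qquad y(t)=u(x_1,t).\label{bc}
\end{align}
Here $\alpha\le0$ is constant, $\delta$ is the attack, $D$ is the profile of the compromised actuator, $\phi$ is the initial error, and $x_1\in\Omega$ is the sensor location. By \emph{the rod} we mean the case $\Omega=[0,1]$, $x_1=1$, which is the model of \cite{RD}.

\begin{assm}\label{as}
All data are real, $[\phi]<\infty$, and $\delta\in L^2(0,T)$ for every $T>0$.
\end{assm}

\begin{deff}[Stealthy attack \cite{PDB,RD}]
An attack $\delta$ is stealthy on $[0,T]$, with initial error $\phi$, if $y=0$ on $[0,T]$.
\end{deff}

\begin{deff}[Contrast]
For $\kappa\ge1$, let $\mathcal D_\kappa$ be the set of measurable profiles with $1\le D\le\kappa$ on $\Omega$.
\end{deff}

After rescaling $\delta$, this class covers every positive profile with $\sup D/\inf D\le\kappa$. No continuity is required.

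We extend every function on $\Omega$ to $\mathbb R^n$ by repeated even reflection in the faces. This preserves its range and the seminorm $[\,\cdot\,]$. A profile is called \emph{smooth} if its extension is $C^\infty$. With $S(t)$ denoting the heat semigroup on $\mathbb R^n$, the solution of \eqref{pde}--\eqref{bc} is
\begin{equation}\label{mild}
u(x,t)=e^{\alpha t}S(t)\phi(x)+\int_0^te^{\alpha(t-\tau)}S(t-\tau)D(x)\,\delta(\tau)\,d\tau .
\end{equation}
Our objective is to determine the values of $\kappa$ for which $y=0$ forces $u$ to remain small.

\section{FUNDAMENTAL LIMIT ON THE IMPACT OF STEALTHY ATTACKS}

In this section, we first describe the values that the frequency response can take. Next, we convert this description into a bound in the time domain. The main theorem follows from these two steps.

\subsection{Values of the frequency response}

For $s\in\mathbb C_+$, the Laplace transform of the heat kernel is $E_s/s$, where
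\[
E_s(\xi)=s(2\pi)^{-n/2}(z/|\xi|)^{n/2-1}K_{n/2-1}(z|\xi|)
\]
and $K$ is the modified Bessel function of the second kind. For $n=1$ this is $E_s(\xi)=\frac z2e^{-z|\xi|}$. The kernel is analytic in $s\notin(-\infty,0]$, has integral $1$, is positive for $s>0$, and satisfies $E_{\ell^2s}(\xi)=\ell^nE_s(\ell\xi)$ for $\ell>0$. The asymptotics of $K$ at zero and at infinity \cite[Ch.~10]{NIST} give
\begin{equation}\label{point}
|E_s(\xi)|+|\nabla E_s(\xi)|\le C|\xi|^{1-n}e^{-|\xi|/4},\qquad s\in\Sigma,\ 1\le|s|\le2 .
\end{equation}
In this section, $C$ denotes constants that depend only on $n$. By scaling, for all $s\in\Sigma$,
\begin{equation}\label{ker}
\int|E_s|\le C,\qquad\int|\nabla E_s|\le C|s|^{1/2},\qquad\int|\xi|^{1/2}|E_s(\xi)|\,d\xi\le C|s|^{-1/4}.
\end{equation}
For a bounded function $f$, define
\[
F_f(x,s)=\int_{\mathbb R^n}E_s(\xi)f(x+\xi)\,d\xi,\qquad \Phi(s)=F_D(x_1,s).
\]
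Then $(s-\Delta)F_f=sf$, and $F_f(x,s)/s$ is the Laplace transform of $S(t)f(x)$. In particular, the transfer function from $\delta$ to $y$ is $\Phi(s-\alpha)/(s-\alpha)$. For $D\in\mathcal D_\kappa$, the function $\Phi$ is bounded on $\Sigma$, and $\Phi(s)\ge1$ for $s>0$.

Let $\chi(\rho)$ be the integral of $E_{2i}$ over the sphere $|\xi|=\rho$, so that $\int_0^\infty\chi=1$. Put
\[
W_\kappa=\Big\{\int_0^\infty\chi(\rho)a(\rho)\,d\rho:\ a\text{ measurable},\ 1\le a\le\kappa\Big\}\subset\mathbb C .
\]
This set is convex, and it is compact by weak-$*$ compactness. Scaling, and averaging $D$ over spheres, we obtain
\begin{equation}\label{inW}
F_D(x,i\omega)\in W_\kappa\qquad\text{for all }D\in\mathcal D_\kappa,\ x\in\Omega,\ \omega>0 .
\end{equation}
Finally, define
\begin{equation}\label{kn}
\nu(\gamma)=\int_0^\infty\max\{0,-\re(e^{i\gamma}\chi(\rho))\}\,d\rho,\qquad
\kappa_n=1+\max_{|\gamma|\le\pi}\frac{\cos\gamma}{\nu(\gamma)} .
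\end{equation}

\begin{Lemm}[Critical contrast]\label{crit}
We have $1<\kappa_n<\infty$, and the maximum in \eqref{kn} is attained at some $\gamma_n$ with $|\gamma_n|<\pi/2$. Moreover:
\begin{enumerate}[label=\roman*)]
\item If $\kappa\le\kappa_n$, then $\re(e^{i\gamma_n}w)\ge0$ for all $w\in W_\kappa$.
\item The point $1$ is interior to $W_\kappa$ if $\kappa>1$, and the point $0$ is interior if $\kappa>\kappa_n$.
\item $\kappa_1=e^\pi$.
\end{enumerate}
\end{Lemm}
\begin{proof}
As $\rho\to\infty$, $\chi(\rho)$ is asymptotic to a non-zero multiple of $\rho^{(n-1)/2}e^{-(1+i)\rho}$. Hence the continuous function $\nu$ is positive everywhere, which gives the first assertion.

To minimize $\re(e^{i\gamma}w)$ over $W_\kappa$, we take $a=\kappa$ where $\re(e^{i\gamma}\chi)<0$ and $a=1$ elsewhere. Thus
\begin{equation}\label{supp}
\min_{w\in W_\kappa}\re(e^{i\gamma}w)=\cos\gamma-(\kappa-1)\nu(\gamma).
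\end{equation}
This proves i). A point $w$ is interior to the compact convex set $W_\kappa$ if $\re(e^{i\gamma}w)$ strictly exceeds \eqref{supp} for every $\gamma$. This proves ii).

For $n=1$ we have $\chi(\rho)=(1+i)e^{-(1+i)\rho}$. Let $\gamma=\pi/4-\theta$ with $0\le\theta\le\pi/4$. Then
\[
\re(e^{i\gamma}\chi(\rho))=\sqrt2\,e^{-\rho}\sin(\rho+\theta),
\]
which is negative on the intervals $((2k+1)\pi-\theta,\,(2k+2)\pi-\theta)$, $k\ge0$. The integral of $\chi$ over their union is $-e^{(1+i)\theta}\sum_{j\ge1}e^{-j\pi}$. Therefore the minimizing point and the minimum in \eqref{supp} are
\begin{equation}\label{spiral}
w_\theta=1-qe^{(1+i)\theta},\qquad
\re(e^{i\gamma}w_\theta)=\frac{\cos\theta+\sin\theta-qe^\theta}{\sqrt2},\qquad\text{where } q=\frac{\kappa-1}{e^\pi-1}.
\end{equation}
Take $\kappa=e^\pi$ and $\theta=0$. The minimum is zero, so $\cos\gamma/\nu(\gamma)=e^\pi-1$ at $\gamma=\pi/4$. The minimizing point is also zero, so $0\in W_\kappa$, and \eqref{supp} gives $\cos\gamma/\nu(\gamma)\le e^\pi-1$ for every $\gamma$. This proves iii).
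\end{proof}

The next lemma is a converse to \eqref{inW} at high frequencies.

\begin{Lemm}[Assignment of values]\label{assign}
Let $x_0,\dots,x_J\in\Omega$ be distinct, and let $v_0,\dots,v_J$ be interior points of $W_\kappa$. Suppose that $|s_m|\to\infty$ and $\arg s_m\to\pi/2$. Then, for every large $m$, there is a smooth $D\in\mathcal D_\kappa$ with $F_D(x_j,s_m)=v_j$ for all $j$.
\end{Lemm}
\begin{proof}
The functions $a$ with $1\le a\le\kappa$ and $a-1\in C_0^\infty(0,\infty)$ produce a dense subset of $W_\kappa$. Hence $v=(v_0,\dots,v_J)$ is interior to a non-degenerate simplex in $\mathbb C^{J+1}\cong\mathbb R^{2J+2}$, each of whose vertices has the form $(\int\chi a_0,\dots,\int\chi a_J)$ with such functions $a_j$.

Fix a vertex, put $\ell=\sqrt{|s_m|/2}$, and define on $\Omega$
\[
D_m(x)=1+\sum_{j=0}^J\big(a_j(\ell|x-x_j|)-1\big).
\]
For large $m$ the summands have disjoint supports, and the $j$th support meets only those faces of $\Omega$ that contain $x_j$. Reflection in such a face preserves $|x-x_j|$. Thus $D_m$ is smooth and belongs to $\mathcal D_\kappa$, and its extension equals $a_j(\ell|x-x_j|)$ in a ball about $x_j$ of radius independent of $m$. Since $s_m/\ell^2\to2i$, dominated convergence and \eqref{point} give
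\[
F_{D_m}(x_j,s_m)=\int E_{s_m/\ell^2}(\xi)\,D_m(x_j+\xi/\ell)\,d\xi\longrightarrow\int_0^\infty\chi a_j .
\]
So each vertex is a limit of vectors $(F_{D_m}(x_j,s_m))_j$. For large $m$, the simplex spanned by these vectors still contains $v$. The corresponding convex combination of profiles is the required $D$.
\end{proof}

\subsection{Bounds in the time domain}

\begin{Lemm}[Positive realness]\label{pr}
Let $\Psi$ be analytic off $(-\infty,0]$, bounded on $\Sigma$, and real on $(0,\infty)$. Suppose that $|\gamma|<\pi/2$ and $\re(e^{i\gamma}\Psi(i\omega))\ge0$ for all $\omega>0$. Then $\re(s^p\Psi(s))\ge0$ in $\mathbb C_+$, where $p=2\gamma/\pi$.
\end{Lemm}
\begin{proof}
Choose $|p|<b<1$ and $\varepsilon>0$. The harmonic function $\re(s^p\Psi(s)+\varepsilon s^b+\varepsilon s^{-b})$ is non-negative on the upper imaginary axis, and by symmetry on the lower one. It tends to $+\infty$ as $s\to0$ or $s\to\infty$ in $\mathbb C_+$. Apply the minimum principle and let $\varepsilon\to0$.
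\end{proof}

We use Cauer's representation \cite{Ca}. If $Q$ is analytic in $\mathbb C_+$, real on $(0,\infty)$, and $\re Q\ge0$, then there are $c\ge0$ and a positive measure $\mu$ with $\int(1+\omega^2)^{-1}d\mu<\infty$ such that
\begin{equation}\label{cauer}
Q(s)=cs+\int_{[0,\infty)}\frac{s}{s^2+\omega^2}\,d\mu(\omega).
\end{equation}
It allows us to divide by $\Phi$ even when $\Phi$ has zeros on the imaginary axis.

\begin{Lemm}[Uniform inversion]\label{inv}
Let $D\in\mathcal D_{\kappa_n}$ and $\eta(\rho)=\min\{\rho^{1/4},\rho^{-1/4}\}$. Let $h$ be analytic off $(-\infty,0]$, with $|h(s)|\le B\eta(|s|)$ on $\Sigma$. Then $\Phi$ has no zeros in $\mathbb C_+$, and $h(s)/(s\Phi(s))$ is the Laplace transform there of a function bounded by $168B$.
\end{Lemm}
\begin{proof}
We may take $B=1$.

\smallskip\noindent
\textbf{Step 1: Decomposition into single frequencies.} Put $p=2\gamma_n/\pi\in(-1,1)$. By \eqref{inW} and Lemmas~\ref{crit} and \ref{pr}, $\re(s^p\Phi)\ge0$ in $\mathbb C_+$. This harmonic function is positive on the real axis, hence throughout $\mathbb C_+$. So $Q=1/(s^p\Phi)$ is analytic there and has the form \eqref{cauer}. Since $\Phi\ge1$ on $(0,\infty)$,
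\begin{equation}\label{Qb}
0<Q(\rho)\le\rho^{-p},\qquad\rho>0 .
\end{equation}
Letting $\rho\to\infty$ and $\rho\to0$ gives $c=0$ and $\mu(\{0\})=0$. Consequently,
\begin{equation}\label{dec}
\frac{h(s)}{s\Phi(s)}=\int_{(0,\infty)}H_\omega(s)\,d\mu(\omega),\qquad H_\omega(s)=\frac{s^ph(s)}{s^2+\omega^2}.
\end{equation}

\noindent
\textbf{Step 2: Inversion at one frequency.} Let $\Gamma$ be the boundary of $\Sigma$, oriented upwards. For $t\ge0$, set
\[
g_\omega(t)=\sum_{\pm}e^{\pm i\omega t}\Res_{\pm i\omega}H_\omega+\frac1{2\pi i}\int_\Gamma e^{st}H_\omega(s)\,ds,\qquad
I(\omega)=\int_0^\infty\frac{\rho^p\eta(\rho)}{\rho^2+\omega^2}\,d\rho .
\]
In $\Sigma$, $H_\omega$ is $O(|s|^p)$ at zero and $O(|s|^{p-2})$ at infinity. Fubini's theorem and the residue theorem in $\Sigma$ therefore give, for $\lambda\in\mathbb C_+$,
\[
\hat g_\omega(\lambda)=\sum_\pm\frac{\Res_{\pm i\omega}H_\omega}{\lambda\mp i\omega}+\frac1{2\pi i}\int_\Gamma\frac{H_\omega(s)}{\lambda-s}\,ds=H_\omega(\lambda).
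\]
On $\Gamma$ we have $|e^{st}|\le1$ and $|s^2+\omega^2|\ge(|s|^2+\omega^2)/\sqrt2$. Hence the contour term of $g_\omega$ has modulus at most $I(\omega)$. The residues contribute at most $\omega^{p-1}\eta(\omega)$. Restricting the integral $I(\omega)$ to $[\omega,2\omega]$ shows that this is at most $20I(\omega)$. Thus $|g_\omega|\le21I(\omega)$.

\smallskip\noindent
\textbf{Step 3: Summation.} By Tonelli's theorem, \eqref{cauer} and \eqref{Qb},
\[
\int I(\omega)\,d\mu(\omega)=\int_0^\infty\rho^{p-1}\eta(\rho)Q(\rho)\,d\rho\le\int_0^\infty\eta(\rho)\frac{d\rho}\rho=8 .
\]
Hence $\int g_\omega\,d\mu(\omega)$ is bounded by $168$, and by Fubini's theorem its Laplace transform is \eqref{dec}.
\end{proof}

\subsection{Main result on stealthy attacks}

\begin{thmm}[Contrast threshold]\label{main}
Consider \eqref{pde}--\eqref{bc} under Assumption~\ref{as}, with $\kappa_n$ given by \eqref{kn}. In particular, $\kappa_1=e^\pi$.

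\smallskip\noindent
\textbf{(P1)} There is a constant $C_n$, depending only on $n$, with the following property. If $D\in\mathcal D_{\kappa_n}$ and $\delta$ is stealthy on $[0,T]$ with initial error $\phi$, then
\begin{equation}\label{safe}
\|u(\cdot,t)\|_\infty\le C_n\,e^{\alpha t}\,[\phi],\qquad0\le t\le T .
\end{equation}

\noindent
\textbf{(P2)} Let $\kappa>\kappa_n$. Fix distinct sensor locations $x_1,\dots,x_J\in\Omega$, another point $x_0\in\Omega$, and $T,M,\varepsilon>0$. For every sufficiently large integer $m$, there are a smooth $D\in\mathcal D_\kappa$, a smooth attack $\delta$, and a smooth $\phi$ with $\|\phi\|_{C^1}<\varepsilon$ such that, for all $t\ge0$,
\[
u(x_1,t)=\dots=u(x_J,t)=0,\qquad u(x_0,t)=Me^{(m+\alpha)(t-T)}\cos\big(m^2(t-T)\big).
\]
\end{thmm}
\begin{proof}
\textit{Proof of (P1).} Replacing $(u,\delta)$ by $(e^{-\alpha t}u,e^{-\alpha t}\delta)$, we may assume $\alpha=0$. Fix $x\in\Omega$ and put
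\[
k_x(t)=S(t)D(x),\qquad k=k_{x_1},\qquad y_0(t)=S(t)\phi(x_1),\qquad g=(k_x-k)*\delta .
\]
Stealthiness means $k*\delta=-y_0$ on $[0,T]$, and it implies $\phi(x_1)=0$. Subtracting $y=0$ from \eqref{mild}, we obtain on $[0,T]$
\begin{equation}\label{split}
u(x,t)=\big(S(t)\phi(x)-y_0(t)\big)+g(t),\qquad k*g=-(k_x-k)*y_0 .
\end{equation}
The term in parentheses is bounded by $\max\phi-\min\phi\le[\phi]$. It remains to bound $g$.

The function $-(k_x-k)*y_0$ is defined for all $t\ge0$. Its Laplace transform is $h(s)/s^2$, where
\[
h(s)=-\big(F_D(x,s)-F_D(x_1,s)\big)\,F_\phi(x_1,s).
\]
By \eqref{ker}, on $\Sigma$ the first factor is bounded by $C\min\{1,|s|^{1/2}\}$. Since $\phi(x_1)=0$, the second is bounded by $C[\phi]|s|^{-1/4}$. Thus $|h(s)|\le C[\phi]\eta(|s|)$. Lemma~\ref{inv} gives a function $\tilde g$ with $|\tilde g|\le C[\phi]$ whose transform is $h/(s\Phi)$. Since $\hat k=\Phi/s$, we have $k*\tilde g=-(k_x-k)*y_0$. Hence $k*(g-\tilde g)=0$ on $[0,T]$.

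Titchmarsh's theorem \cite{Ti} states that if two integrable functions have zero convolution on $[0,T]$, then they vanish almost everywhere on intervals $[0,T_1]$ and $[0,T_2]$, respectively, with $T_1+T_2\ge T$. Here $k\ge1$, so $g=\tilde g$ almost everywhere on $[0,T]$. As $g$ is continuous, \eqref{split} gives \eqref{safe}.

\smallskip\noindent
\textit{Proof of (P2).} Let $s_m=m+im^2$. By Lemmas~\ref{crit} and \ref{assign}, for large $m$ there is a smooth $D\in\mathcal D_\kappa$ with $F_D(x_0,s_m)=1$ and $F_D(x_j,s_m)=0$ for $1\le j\le J$. Define
\[
u(x,t)=M\re\big(e^{(s_m+\alpha)(t-T)}F_D(x,s_m)\big),\qquad\delta(t)=M\re\big(s_me^{(s_m+\alpha)(t-T)}\big).
\]
The identity $(s-\Delta)F_D=sD$ gives \eqref{pde}. The boundary condition holds because $F_D$ is smooth and even about each face. The values at $x_0,\dots,x_J$ are as stated. Finally, \eqref{ker} gives $\|u(\cdot,0)\|_{C^1}\le C\kappa Mme^{-(m+\alpha)T}$, which tends to zero.
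\end{proof}

\begin{remm}
The worst-case impact jumps at the threshold. The constant in \eqref{safe} remains valid at $\kappa=\kappa_n$, whereas for any larger $\kappa$ the supremum of $\|u(\cdot,T)\|_\infty/[\phi]$ over profiles and stealthy attacks is infinite at every $T>0$. Note that (P2) concerns the worst profile in $\mathcal D_\kappa$, chosen after the sensors. It does not say that every profile of large contrast is vulnerable.
\end{remm}

\section{OPTIMAL SENSITIVITY BELOW THE THRESHOLD}

An adversary may settle for a small output in place of a zero output. In this section, we quantify what this achieves on the rod, using the residual $r=\dot y-\alpha y$.

Let $1<\kappa<e^\pi$. The function $e^{-\theta}(\cos\theta-\sin\theta)$ decreases from $1$ to $0$ on $[0,\pi/4]$. Hence there is a unique $\theta\in(0,\pi/4)$ with
\begin{equation}\label{theta}
e^{-\theta}(\cos\theta-\sin\theta)=\frac{\kappa-1}{e^\pi-1}.
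\end{equation}
Define
\[
\underline\beta=\sqrt2\sin\theta,\qquad\overline\beta=\max_{w\in W_\kappa}|w| .
\]
Since $\int\chi=1$ and $\int|\chi|=\sqrt2$, we have $\kappa\le\overline\beta\le\sqrt2\kappa$.

\begin{thmm}[Optimal sensitivity and impact]\label{sens}
Consider the rod under Assumption~\ref{as}, with $1<\kappa<e^\pi$ and $D\in\mathcal D_\kappa$.

\smallskip\noindent
\textbf{(P1)} If $\phi=0$, then for every attack, every $T>0$ and every $x\in[0,1]$,
\begin{equation}\label{gain}
\|r\|_T\ge\underline\beta\,\|\delta\|_T,\qquad\|u(x,\cdot)\|_T\le(\overline\beta/\underline\beta)\,\|y\|_T .
\end{equation}

\noindent
\textbf{(P2)} Neither constant in \eqref{gain} can be replaced by a better one that is valid for all smooth $D\in\mathcal D_\kappa$ and all $\delta$, $T$ and $x$.

\smallskip\noindent
\textbf{(P3)} If $\phi\in H^2(0,1)$ and $\phi'(0)=\phi'(1)=\phi(1)=0$, then exactly one $\delta$ gives $y=0$ for all time. It satisfies $\|\delta\|_{L^2(0,\infty)}\le\|\phi''\|/(\sqrt6\,\underline\beta)$.
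\end{thmm}
\begin{proof}
By \eqref{spiral} and \eqref{theta}, every $w\in W_\kappa$ satisfies $|w|\ge\re(e^{i(\pi/4-\theta)}w)\ge\sqrt2\sin\theta$. Also $e^{-i\theta}w_\theta=(1-i)\sin\theta$. Therefore
\[
\min_{w\in W_\kappa}|w|=\underline\beta .
\]
Next, \eqref{spiral} with $\gamma=\pi/4$ shows that Lemma~\ref{pr} applies to $\Psi=\Phi-(1-q)$, with $p=1/2$. Thus $\re(z\Phi)\ge(1-q)\re z$, and so $|\Phi|\ge(1-q)/\sqrt2>0$ in $\mathbb C_+$. We may now apply the maximum principle for bounded analytic functions to $1/\Phi$ and to $F_D$. By \eqref{inW},
\begin{equation}\label{hinf}
|\Phi(s)|\ge\underline\beta,\qquad|F_D(x,s)|\le\overline\beta,\qquad s\in\mathbb C_+ .
\end{equation}
Recall that a bounded analytic function on $\mathbb C_+$ is the transfer function of a causal operator. The supremum over $T$ of its operator norms on $L^2(0,T)$ equals the supremum of its modulus.

\smallskip\noindent
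\textit{Proof of (P1).} The transfer function from $\delta$ to $r$ is $\Phi(s-\alpha)$. By \eqref{hinf}, this operator is bounded and invertible on $L^2(0,T)$, with inverse of norm at most $1/\underline\beta$. The transfer function from $y$ to $u(x,\cdot)$ is $F_D(x,s-\alpha)/\Phi(s-\alpha)$, whose modulus is at most $\overline\beta/\underline\beta$.

\smallskip\noindent
\textit{Proof of (P2).} As $\delta$ varies, $r$ ranges over $L^2(0,T)$ and $y$ ranges over the dense subspace $\{y\in H^1(0,T):y(0)=0\}$. For a given $D$, the best constants are therefore the infimum of $|\Phi(s-\alpha)|$ and the supremum of $|F_D(x,s-\alpha)/\Phi(s-\alpha)|$ over $\mathbb C_+$. The interior of $W_\kappa$ is non-empty, hence dense in $W_\kappa$. Choose interior points $v_0,v_1$ with moduli arbitrarily close to $\overline\beta$ and $\underline\beta$, respectively. Lemma~\ref{assign}, with $x_0=0$, $x_1=1$ and $s_m=im-\alpha$, gives a smooth profile that attains these values.

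\smallskip\noindent
\textit{Proof of (P3).} Since $y(0)=0$, the output vanishes if and only if $r$ does. The initial error contributes $r_0(t)=e^{\alpha t}S(t)\phi''(1)$ to $r$. The function $\phi''$ has mean zero. Its cosine expansion and the Cauchy--Schwarz inequality give
\[
\int_0^\infty|r_0|^2\,dt\le2\|\phi''\|^2\sum_{k\ge1}\int_0^\infty e^{-2k^2\pi^2t}\,dt=\frac{\|\phi''\|^2}6 .
\]
The unique solution $\delta$ is obtained by applying the inverse operator from (P1) to $-r_0$.
\end{proof}

\begin{remm}
As $\kappa\uparrow e^\pi$, we have $\underline\beta\sim(e^\pi-\kappa)/(\sqrt2(e^\pi-1))$. Hence no bound of the form \eqref{gain} holds uniformly over the critical class, although \eqref{safe} does. Also, the attack in (P3) is linear in $\phi$. Below the threshold, it therefore depends Lipschitz continuously on the initial error over an infinite horizon. The continuity statement in \cite{RD} concerns finite horizons and $C^2$ profiles.
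\end{remm}

\section{TIME-VARYING ACTUATOR PROFILES}

In this section, we allow the adversary to vary the profile in time within the same bounds. We need a signal of modulus one whose averages over neighbouring intervals are almost equal. The following lemma is a version, with two absorbing levels, of Kahane's construction \cite{Ka}.

\begin{Lemm}[Switching signal]\label{kahane}
For each integer $N\ge1$, there is a real function $\sigma$ with $|\sigma|=1$ almost everywhere on $(0,1)$, $\sigma=0$ elsewhere, and $\int\sigma=0$, such that
\begin{equation}\label{wave}
\Big|\int\sigma(t+\ell\tau)\psi(\tau)\,d\tau\Big|\le\frac1N\Big(2\|\psi'\|_\infty+\log_4(1/\ell)\Big|\int\psi\Big|\Big)
\end{equation}
for all $t\in\mathbb R$, $0<\ell\le1$, and $\psi\in C^1(\mathbb R)$ supported in $[-1,0]$.
\end{Lemm}
\begin{proof}
We construct integer-valued functions $X_j$ on $\mathbb R$, constant on the cells $[k4^{-j},(k+1)4^{-j})$, starting with $X_0=0$. A cell is active if it lies in $[0,1)$ and $|X_j|<N$ on it. On other cells, put $X_{j+1}=X_j$. On the four quarters of an active cell, add $a,-a,-b,b$, in this order. Here $a=1$ if the value of $X_j$ on the left neighbouring cell is at least its value on the cell, and $a=-1$ otherwise. The number $b$ is defined likewise from the right neighbour.

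By induction, the values on neighbouring cells differ by at most $2$. This is clear within a parent cell. At the common endpoint of two parents with equal values, each side changes by $0$ or $1$. If the values differ by $1$ or $2$, the larger changes by $0$ or $-1$ and the smaller by $0$ or $1$. The bound is preserved in both cases.

With respect to Lebesgue measure on $[0,1)$, the sequence $X_j$ is a simple symmetric random walk stopped at $\pm N$. Hence $\sigma=\lim X_j/N$ exists almost everywhere and has the stated values and mean.

To prove \eqref{wave}, choose $j\ge0$ with $4^{-j-1}<\ell\le4^{-j}$. The interval $[t-\ell,t]$ meets at most two cells of generation $j$, and $|X_j|\le j$. Since $\int|\psi|\le\|\psi'\|_\infty/4$,
\[
\Big|\int X_j(t+\ell\tau)\psi(\tau)\,d\tau\Big|\le\tfrac12\|\psi'\|_\infty+j\Big|\int\psi\Big| .
\]
For $k\ge j$, the function $X_{k+1}-X_k$ has a primitive bounded by $4^{-k-1}$. Integration by parts bounds its contribution by $4^{j-k}\|\psi'\|_\infty$. Summing over $k$ and dividing by $N$ gives \eqref{wave}.
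\end{proof}

\begin{thmm}[Loss of the threshold]\label{tv}
Consider the rod with $D(x)$ replaced by $D(x,t)$. Let $\kappa>1$, and let $M_0,M_1,\dots$ be any positive numbers. There are a measurable $D$ with $1\le D\le\kappa$ and a locally bounded attack $\delta$ such that the solution with $\phi=0$ satisfies
\[
y(t)=0\quad\text{for all }t\ge0,\qquad\max_{[0,1]\times[k,k+1]}|u|\ge M_k\quad\text{for all }k\ge0 .
\]
\end{thmm}
\begin{proof}
\textbf{Step 1: One invisible pulse.} Take $\sigma$ from Lemma~\ref{kahane}. The function $U(t)=\int_{-\infty}^t\sigma$ vanishes outside $[0,1]$. Let $\ell(x)=\cos^2(\pi x/2)$, so that
\[
(\ell')^2=\pi^2\ell(1-\ell),\qquad\ell''=\tfrac{\pi^2}2(1-2\ell).
\]
Fix a real, sign-changing $\zeta\in C_0^\infty(-1,0)$ with $\int\zeta=1$ and $\int\tau\zeta(\tau)\,d\tau=2/\pi^2$. Define
\[
V(x,t)=U(t)-\int U(t+\ell(x)\tau)\zeta(\tau)\,d\tau .
\]
Then $V(1,t)=0$. The derivative $V_x=-\ell'\int\sigma(t+\ell\tau)\tau\zeta(\tau)\,d\tau$ tends to zero at both ends of the rod. For $\ell>0$ and $f\in C_0^\infty$, a change of variables gives
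\[
\frac{\partial}{\partial\ell}\int\sigma(t+\ell\tau)f(\tau)\,d\tau=-\frac1\ell\int\sigma(t+\ell\tau)(\tau f)'(\tau)\,d\tau .
\]
It follows that $V_{xx}$, like $V_t$, is bounded, and that almost everywhere
\[
V_t-V_{xx}=\sigma(t)-R(x,t),\qquad R(x,t)=\int\sigma(t+\ell(x)\tau)\psi^x(\tau)\,d\tau,
\]
where
\[
\psi^x=\zeta-\ell''(x)\,\tau\zeta+\pi^2(1-\ell(x))(\tau^2\zeta)' .
\]
The functions $\psi^x$ have uniformly bounded derivatives, and $\int\psi^x=2\ell(x)$. Since $\ell\log(1/\ell)$ is bounded, \eqref{wave} gives $|R|\le C/N$ with $C$ independent of $N$. Choose $N$ so large that $\varepsilon=2C/N$ satisfies $\varepsilon<1$ and $(1+\varepsilon)/(1-\varepsilon)\le\kappa$.

Both $V$ and $R$ vanish for $t\notin(0,2)$. Moreover, $V$ is not identically zero for $0<t<1$, because $|V_t-V_{xx}|\ge1/2$ there.

\smallskip\noindent
\textbf{Step 2: Superposition.} For numbers $0<A_0\le A_1\le\cdots$, put
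\[
u(x,t)=e^{\alpha t}\sum_{k\ge0}A_kV(x,t-k).
\]
This function satisfies the boundary conditions, and its initial value and output are zero. For $k<t<k+1$, only the terms with indices $k$ and $k-1$ can be present. As $|\sigma(t-k)|=1$, we obtain
\[
u_t-u_{xx}-\alpha u=e^{\alpha t}A_k\sigma(t-k)\big(1+\vartheta(x,t)\big),\qquad|\vartheta|\le\varepsilon .
\]
This equals $D\delta$ with $\delta(t)=(1-\varepsilon)e^{\alpha t}A_k\sigma(t-k)$ and $D=(1+\vartheta)/(1-\varepsilon)\in[1,\kappa]$. Choosing each $A_k$ large enough in terms of $A_{k-1}$ and $M_k$ completes the proof.
\end{proof}

\begin{remm}
For a fixed profile in any class $\mathcal D_\kappa$, Titchmarsh's theorem excludes non-zero stealthy attacks with $\phi=0$. Thus Theorem~\ref{tv} depends on the variation in time. Its attack switches sign infinitely often in bounded time, and we make no claim about attacks with a limited switching rate.
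\end{remm}

\section{CASE STUDIES}

In this section, we illustrate the results on the battery model of \cite{RD}, which is the rod with $\alpha=0$. The profile describes where the corrupted current generates heat. Summing over the reflections gives
\[
\Phi(s)=\frac z{\sinh z}\int_0^1D(x)\cosh(zx)\,dx .
\]

In the first study, heating is uniform, as in the simulations of \cite{RD}, or moderately uneven. For $D=1$ we have $\Phi=1$, and the residual equals the attack when $\phi=0$. For contrasts $2$, $10$ and $20$, equation \eqref{theta} gives $\underline\beta\approx0.93$, $0.50$ and $0.10$. In all these cases, \eqref{safe} limits the temperature error under a stealthy attack to a fixed multiple of $[\phi]$.

In the second study, the third of the cell farthest from the sensor heats more strongly. We take $D=\kappa$ on $[0,1/3)$ and $D=1$ elsewhere, which gives
\[
\Phi(s)=1+(\kappa-1)\frac{\sinh(z/3)}{\sinh z}=\frac{\kappa+2\cosh(2z/3)}{1+2\cosh(2z/3)} .
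\]
If $\kappa=2\cosh a$ with $a>0$, then $\Phi$ vanishes at $s=\frac94(a+i\pi)^2$. As in the proof of Theorem~\ref{main}, this zero yields a stealthy attack with growth rate $\frac94(a^2-\pi^2)$. The rate is positive for $\kappa>2\cosh\pi\approx23.18$. Thus two zones already come within $0.2\%$ of the threshold.

In the third study, the cell is a three-dimensional box. Here $\chi(\rho)=2i\rho e^{-(1+i)\rho}$, so $\re(e^{i\gamma}\chi)=2\rho e^{-\rho}\sin(\rho-\gamma)$. Put $f(\rho)=(1+\rho)e^{-\rho}$. Integration between consecutive zeros gives
\[
\nu(\gamma)=\sum_{k\ge1}f(\gamma+k\pi)+\begin{cases}0,&-\pi/2\le\gamma\le0,\\ f(\gamma)-\cos\gamma,&0\le\gamma\le\pi/2.\end{cases}
\]
Numerically, the maximum in \eqref{kn} occurs near $\gamma=0.295$, and $\kappa_3\approx6.93$. A one-dimensional model therefore overstates the safe contrast by a factor of more than three if heating can vary in all directions.

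\section{CONCLUSION}

In this paper, we have determined how uneven a fixed positive actuator may be before stealthy attacks on an insulated diffusion process can become destructive. The critical contrast is $e^\pi$ on a rod and is given by \eqref{kn} in a box, and the critical value itself is safe. On the rod, we have also found the optimal sensitivity below the threshold and shown that measurable variation of the profile in time reduces the threshold to $1$. The thresholds for curved domains, and for time-varying profiles with regular attack signals, remain open.

\end{document}
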